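# LIMITS OF THE PRIMAL-DUAL AND $k$-MST BOUNDS FOR THE MINIMUM LATENCY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Archer, Levin, and Williamson (ALW) find a tour for the minimum latency problem that costs at most $2\gamma\approx7.18$ times a lower bound built from Goemans–Williamson dual solutions, where $\gamma\ln\gamma=\gamma+1$. We show that no algorithm can do much better against that bound. Let $\sigma=\min_{a>0}2(e^a-1)/a^2\approx3.088$. On a family of spiders rooted at their centers, the optimal latency approaches $2\sigma>6.17$ times the primal-dual bound and $\sigma$ times the sum of the optimal $k$-MST costs. Both constants are exact for such spiders. If the underlying linear programs are solved optimally, the gap in general metrics is still at least $4\sigma/3>4.11$. The same holds for the time-indexed cut relaxation of Chakrabarty and Swamy, which disproves their conjecture that its integrality gap is at most 3.59. Finally, we give instances on which the ALW algorithm, for every choice of Eulerian tours, pays at least $\gamma-o(1)$ times the true optimum and $2\gamma-o(1)$ times its own lower bound.

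**Key words.** minimum latency problem, traveling repairman, integrality gap, primal-dual method, Lagrangian relaxation

**AMS subject classifications.** 68W25, 90C27

## 1. Introduction.

An instance of the *minimum latency problem* (MLP) is a metric $c$ on a set $V$ of $n$ nodes, together with a root $r$. A solution is a tour that starts at $r$ and visits every node. Each node pays its arrival time, and $OPT$ denotes the least possible total payment.

The standard approximation algorithms bound the $k$th arrival time from below, separately for each $k$. Blum et al. [3] used the cost $OPT_k$ of a $k$-MST, a cheapest tree that contains $r$ and spans $k$ nodes. Write $MST=\sum_kOPT_k$. Goemans and Kleinberg (GK) [7] proved that $OPT\le\gamma\,MST$, where $\gamma\approx3.591$.

Archer, Levin, and Williamson [2] replaced the $k$-MSTs by trees from the prize-collecting Steiner tree (PCST) algorithm of Goemans and Williamson [8]. The dual solutions of that algorithm give a lower bound that we call $PD$. Solving the underlying linear programs optimally would give a stronger bound $LP$. The analysis in [2] shows that

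$$PD\le LP\le MST\le OPT\le2\gamma\,PD .$$

Later work changed the lower bound. Chaudhuri et al. [5] obtained a $\gamma$-approximation by comparing with paths, and Archer and Blasiak [1] proved that the path bound is within 3.03 of the optimum. Chakrabarty and Swamy [4, section 3] proposed a time-indexed cut relaxation and a configuration relaxation, and conjectured that each has integrality gap at most 3.59. Post and Swamy [11] confirmed this for the configuration relaxation and also obtained the factor $\gamma$ for a bidirected one. On trees, Sitters [12] gave an approximation scheme.

ALW close their paper by naming two obstacles to improving $2\gamma$. One is the factor 2 lost in the PCST relaxation. The other is the factor $\gamma$, which GK showed to be tight for their concatenation analysis. The second statement concerns sequences of tree costs, and it does not produce a metric in which every tour is expensive. So it leaves open how much a better algorithm could gain against the same lower bounds. We know of no earlier nontrivial limit on this gain.

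In this paper we give such limits. The *gap* of a lower bound $B$ is the supremum of $OPT/B$ over all instances. No algorithm has a guarantee relative to $B$ that is smaller than the gap. Table 1 lists our results. In particular, the factor 7.18 cannot be reduced below 6.17 by any change in how the tour is built. Even optimal dual solutions cannot bring it down to the 3.59 of [5].

**Table 1.** *Gaps in general metrics. Here $\sigma=\min_{a>0}2(e^a-1)/a^2\approx3.0883$.*

| Lower bound | Gap is at least (this paper) | Earlier upper bound |
|---|---|---|
| $PD$ | $2\sigma\approx6.177$ | $2\gamma$ [2] |
| $LP$ | $4\sigma/3\approx4.118$ | $2\gamma$ [2] |
| Time-indexed cut relaxation | $4\sigma/3\approx4.118$ | conjectured 3.59 [4] |
| $MST$ | $\sigma\approx3.088$ | $\gamma$ [7] |
| Bidirected relaxation | $2\sigma/3\approx2.059$ | $\gamma$ [11] |

A *spider* is a union of paths, called legs, that share one end point, the root. Our examples for $PD$ and $MST$ are spiders, and we prove that $2\sigma$ and $\sigma$ are the exact gaps on this class. We do not determine the exact gaps in general metrics.

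We also limit what a better analysis of the ALW algorithm could achieve. With ties resolved as in [2, section 5], its worst-case ratio to the true optimum is at least $\gamma$. The same instances show that the GK algorithm, given optimal $k$-MSTs, has worst-case ratio exactly $\gamma$.

The constant $\sigma$ comes from search theory. The optimal randomized competitive ratio for searching $N$ rays is asymptotic to $\sigma N$, by results of Kao, Reif, and Tate [10] and Kao, Ma, Sipser, and Yin [9]; see also Gal [6]. From that subject we borrow geometric search with random offsets, and the hard distribution whose mass beyond distance $x$ is proportional to $1/x$. We do not use its theorems.

Section 2 defines the bounds and outlines the arguments. Section 3 constructs the spiders, and section 4 proves that all their tours are expensive. Section 5 gives the matching upper bound. Section 6 treats the linear programs, and section 7 treats the algorithms. Section 8 lists open questions.

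## 2. Intuition and overview.

Let $LP_k$ be the value of the following relaxation of the $k$-MST problem [2, section 9], in which $S$ and $X$ range over nonempty subsets of $V\setminus\{r\}$:

$$\min\sum_ec_ex_e\quad\text{s.t.}\quad x(\delta(S))+\sum_{X\supseteq S}z_X\ge1\ \ \forall S,\qquad\sum_X|X|z_X\le n-k,\qquad x,z\ge0. \tag{1}$$

Then $LP=\sum_{k=2}^nLP_k$.

The PCST algorithm takes a penalty $\lambda\ge0$ and starts from singleton components, all active except $\{r\}$. It raises the dual variable $y_S$ of every active component at unit rate. When the duals across an edge add up to its cost, the edge merges two components. The result is active unless it contains $r$. A component $C$ is deactivated when $\sum_{S\subseteq C}y_S=\lambda|C|$. At the end, the tree of the root component is pruned, and only nodes that once lay in a deactivated component can be removed.

The resulting dual solution $y^\lambda$ and tree $T(\lambda)$ satisfy

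$$c(T(\lambda))+2\lambda(n-|T(\lambda)|)\le2\sum_Sy^\lambda_S \tag{2}$$

(see [8] and [2, Lemma 9.2]). We let the primal-dual bound use the best penalty for every $k$:

$$PD_k=\sup_{\lambda\ge0}\Big\{\sum_Sy^\lambda_S-\lambda(n-k)\Big\},\qquad PD=\sum_{k=2}^nPD_k .$$

The bounds $b_k$ of [2, section 5] are at most $PD_k$. For the accelerated algorithms, the proof of [2, Lemma 9.4] gives $b_k\le\max\{PD_k,c_{\min}\}$, where $c_{\min}$ is the distance from $r$ to its nearest neighbor. In our examples for $PD$ we have $c_{\min}=PD_2$, so $b_k\le PD_k$ in every version.

We will use the following identity. For any $n-1$ positive numbers $t_i$ and $2\le k\le n$,

$$\max_{\lambda\ge0}\Big\{\sum_i\min(\lambda,t_i)-\lambda(n-k)\Big\}=\text{the sum of the }k-1\text{ smallest }t_i. \tag{3}$$

For "$\le$", bound the $k-1$ smallest terms by $t_i$ and the others by $\lambda$. Equality holds when $\lambda$ is the $(k-1)$st smallest number.

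Consider now a spider with many legs, whose nodes thin out away from the root. A $k$-MST pays for each edge once. A tour must either walk the same edges repeatedly or make the nodes of other legs wait. Concatenation explores all legs to a common depth in each round and loses $\gamma$. Staggering the depths loses only $\sigma$, and we show that nothing is better. With suitable edge lengths the PCST duals pay for only about half of each tree, which gives $2\sigma$.

An optimal dual solution recovers this last factor on a spider. To defeat it, we build the legs from instances on which the subtour relaxation of the traveling salesman problem (TSP) has ratio near $4/3$. The difficulty is that a tour may visit part of such an instance on each trip, and a partial visit can avoid the loss. We therefore nest the instances in many thin layers. Skipping a node then saves a little in one layer but forfeits everything below that node.

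To defeat the algorithms, we add edges that make the optimal tour cheap and that the PCST algorithm never selects.

## 3. The spider.

We first describe a class of instances on which the PCST algorithm is easy to follow.

**LEMMA 3.1.** *Let $R$ be a spanning tree rooted at $r$. Give each node a radius $t_v$, with $t_r=0$ and radii strictly increasing away from the root. Suppose that $c_{uv}\ge t_u+t_v$ for all $u\ne v$, with equality on the edges of $R$. Then $PD_k$ is the sum of the $k-1$ smallest radii of nonroot nodes. If equality holds only on the edges of $R$, and $\lambda>0$ is not a radius, then $T(\lambda)$ is the subtree of $R$ on $\{v:t_v<\lambda\}$.*

*Proof.* We claim that each $v\ne r$ is an active singleton until time $\min(\lambda,t_v)$ and lies in an inactive component afterward. As long as this holds, the duals across $uv$ at time $s$ total at most $\min(s,t_u)+\min(s,t_v)$. So $uv$ is not tight before time $\max(t_u,t_v)$.

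If $t_v<\lambda$, then by time $t_v$ the parent of $v$ has joined the root component, with dual value equal to its radius. The edge from $v$ to its parent becomes tight at that time, and $v$ joins as well. At time $\lambda$ all remaining singletons have exhausted their penalties, and growth stops. This proves the claim.

Thus $\sum_Sy_S^\lambda=\sum_{v\ne r}\min(\lambda,t_v)$, and (3) gives the first assertion. Under the additional hypotheses, only edges of $R$ become tight. No node of the root component is ever deactivated, so none is pruned. ∎

Fix integers $m$ and $N$. Our spider has $N$ legs. Each leg has one node at each of the *levels* $m,m-1,\dots,1$, with level $m$ adjacent to the root. A node at level $j$ has radius

$$t_j=\frac1{2j^2},$$

and the length of an edge is the sum of the radii of its end points. Lemma 3.1 applies to the shortest path metric.

Level $j$ lies at distance $x_j=t_j+2\sum_{i=j+1}^mt_i<2$ from the root. Since $t_i+t_{i+1}\ge\frac1{i(i+1)}$, we have

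$$x_j\ge\frac1j-\frac1m. \tag{4}$$

With $H_m=1+\frac12+\dots+\frac1m$, we also have

$$\sum_{j=1}^m\sum_{i=j}^mt_i=\sum_{i=1}^mi\,t_i=\frac{H_m}2. \tag{5}$$

**LEMMA 3.2.** *On this spider, $MST\le N^2H_m$ and $PD\le N^2H_m/2$.*

*Proof.* List the nodes by increasing radius. If the $k$th node is at level $j$, then $OPT_k\le Nx_j\le2N\sum_{i\ge j}t_i$. Lemma 3.1 gives $PD_k\le N\sum_{i\ge j}t_i$. Each level accounts for $N$ values of $k$, so the lemma follows from (5). ∎

## 4. Bounding the optimal latency from below.

We prove the lower bound in a form that will also serve in section 6. Let $G$ be a finite connected graph with edge lengths, a root $r$, and node weights $w_v$. Let $NG$ consist of $N$ copies of $G$ joined at the root. In the weighted MLP, the arrival time of $v$ is multiplied by $w_v$.

Fix numbers $0<D_0<D_1<\dots<D_J$. A *ray* is a random sequence $v_1,\dots,v_J$ of nonroot nodes of $G$. For a closed walk $Q$ from $r$, let $|Q|$ be its length. Let $D(Q)$ be the largest $D_i$ such that $Q$ visits $v_i$, or 0 if there is none.

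**LEMMA 4.1.** *Suppose that a ray and a number $\theta>0$ satisfy*

1. *$w_v\ge\sum_{i=1}^J(1/D_{i-1}-1/D_i)\Pr[v_i=v]$ for every $v\ne r$;*
2. *$|Q|\ge\theta\,E[D(Q)]$ for every closed walk $Q$ from $r$ in $G$.*

*Let $\Lambda=\ln(D_J/D_0)$. Then, for all sufficiently large $N$,*

$$OPT(NG)\ge\theta N^2\Big(\frac{\sigma\Lambda}2-4\Big).$$

*Proof.* Take an optimal tour and return to $r$ at its end. Replace every step by a shortest path, and cut the resulting walk at its visits to $r$. Each piece is an *excursion* inside one copy of $G$, and its length is bounded by a constant that depends only on $G$. Put $L=\theta ND_0$, and let $N$ be so large that all excursions have length at most $L$.

If $Q$ starts at time $s$, let $z(Q)=2+s/L$. Put $Z=\sigma e^\Lambda$, and call $Q$ *early* if $z(Q)\le Z$. Every time $s'$ during an early excursion $Q$ satisfies $1+s'/L\le z(Q)\le Z$. Hence

$$\sum_{Q\text{ early}}\frac{|Q|}{Lz(Q)}\le\int_0^{(Z-1)L}\frac{ds'}{L+s'}=\ln Z. \tag{6}$$

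Choose a copy of $G$ uniformly at random, and draw a ray in it. Let $Q_1,\dots,Q_\ell$ be the excursions in this copy on which $D(Q)$ sets a new positive record. Write $z_i=z(Q_i)$ and $d_i=D(Q_i)/D_0$. Put $d_0=1$ and $\rho_i=d_i/d_{i-1}$. The tour visits $v_J$, so $d_\ell=e^\Lambda$ and $\sum_i\ln\rho_i=\Lambda$. By property 2 and (6),

$$E\sum_{i:\,Q_i\text{ early}}\frac{d_i}{z_i}\le\frac1{ND_0}\sum_{Q\text{ early}}\frac{|Q|}{\theta z(Q)}\le\ln Z. \tag{7}$$

A node $v_j$ with $d_{i-1}<D_j/D_0\le d_i$ is not visited before $Q_i$ starts, which is at time $L(z_i-2)$. Property 1 therefore gives

$$\frac{OPT(NG)}{\theta N^2}\ge E\sum_i(z_i-2)\Big(\frac1{d_{i-1}}-\frac1{d_i}\Big)\ge E\sum_i\frac{z_i(\rho_i-1)}{d_i}-2. \tag{8}$$

The definition of $\sigma$ says that $\rho-1\ge\frac\sigma2\ln^2\rho$ for all $\rho\ge1$. If $Q_i$ is early, the arithmetic-geometric mean inequality yields

$$\frac{z_i(\rho_i-1)}{d_i}+\frac\sigma2\cdot\frac{d_i}{z_i}\ge2\sqrt{\frac\sigma2(\rho_i-1)}\ge\sigma\ln\rho_i .$$

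If $Q_i$ is not early, then $z_i/d_i\ge\sigma$, so the first term alone is at least $\sigma\ln\rho_i$.

Summing over $i$ and using (7), we find that the last expectation in (8) is at least

$$\sigma\Lambda-\frac\sigma2\ln Z=\frac{\sigma\Lambda}2-\frac\sigma2\ln\sigma .$$

Since $\frac\sigma2\ln\sigma<2$, the lemma follows. ∎

**THEOREM 4.2.** *For every $\epsilon>0$ there is a spider with unit node weights on which*

$$OPT\ge(\sigma-\epsilon)\,MST\qquad\text{and}\qquad OPT\ge(2\sigma-\epsilon)\,PD .$$

*Proof.* Let $G$ be one leg of the spider of section 3. Fix $\eta\in(0,1)$, and put $J=\lfloor\eta m\rfloor$. The ray is deterministic and consists of levels $J,J-1,\dots,1$. Set $D_0=1/(J+1)$, and give level $j$ the $D$-value $1/j$.

Property 1 holds because all weights are 1. By (4), a closed walk that reaches a level $j\le J$ has length at least $2(1-\eta)/j$. So property 2 holds with $\theta=2(1-\eta)$. For large $N$, Lemma 4.1 gives

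$$OPT\ge(1-\eta)N^2\big(\sigma\ln(\eta m)-8\big).$$

Compare this with Lemma 3.2, taking first $\eta$ small and then $m$ large. ∎

## 5. A matching upper bound for spiders.

We may assume that all nonroot nodes have positive distance from $r$. Define

$$f(\mu)=\min_T\{c(T)+\mu(n-|T|)\},$$

where $T$ ranges over trees containing $r$. This function is concave and piecewise linear, with $f(0)=0$ and integer slopes that fall from $n-1$ to 0. Thus

$$f(\mu)=\sum_i\min(\mu,\mu_i)$$

for a multiset of $n-1$ positive *multipliers* $\mu_i$. If $\mu$ is not a multiplier, an optimal tree has one nonroot node for each $\mu_i<\mu$, and it costs $\sum_{\mu_i<\mu}\mu_i$. Put

$$A=\frac12\sum_{i,j}\min(\mu_i,\mu_j),$$

with the sum taken over ordered pairs, including $i=j$.

**LEMMA 5.1.** *Every instance satisfies $A\le MST$ and $A\le2PD$.*

*Proof.* Let $B_k$ be the sum of the $k-1$ smallest multipliers. Then $A=\sum_kB_k-\frac12\sum_i\mu_i$. By (3), $B_k=\max_\mu\{f(\mu)-\mu(n-k)\}$. The definition of $f$ now gives $B_k\le OPT_k$. Inequality (2) gives $f(2\lambda)\le2\sum_Sy_S^\lambda$, and so $B_k\le2PD_k$. ∎

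**THEOREM 5.2.** *Every spider satisfies $OPT\le\sigma A$. An instance formed by joining $N$ copies of an arbitrary instance at the root satisfies $OPT\le(\sigma+97/N)A$.*

*Proof.* Call the legs, or the copies, *parts*. Distances between parts pass through $r$, so $f$ is the sum of the functions $f_P$ of the parts. The multipliers are therefore divided among the parts. Write $\mu_i=e^{2s_i}$, and let $a\approx1.5936$ be the minimizer in the definition of $\sigma$.

For each part $P$, draw an independent uniform offset $U_P\in[0,1)$. For every $s\in a(\mathbb Z+U_P)$, form a closed walk by doubling an optimal tree for $f_P(e^{2s})$. On a leg, take this tree to be an initial segment. Perform the walks of all parts in increasing order of $s$, until every node is visited. The walks with sufficiently small $s$ are trivial, and ties have probability zero.

Within each part, match the nonroot nodes, in order of first visit, with the multipliers, in increasing order. Fix a multiplier $\mu_j$ of a part $P$, and let $S_j$ be the first value scheduled for $P$ above $s_j$. The node matched with $\mu_j$ is reached no later than during walk $S_j$. Moreover, $S_j$ is distributed as $s_j+aU$, with $U$ uniform on $[0,1)$.

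A walk with value $s$ costs $2\mu_i$ for each multiplier of its part with $s_i<s$. Define

$$\Phi(t)=\frac2aE\big[(aU-t)^+\big],$$

and note that $\Phi(t)=1+2|t|/a$ for $t\le0$. We bound the expected contribution of each $\mu_i$ to the walks before walk $S_j$.

- Suppose $\mu_i$ belongs to another part. Given $S_j$, that part has on average $(S_j-s_i)^+/a$ values in $(s_i,S_j)$. The contribution is $\mu_i\Phi(s_i-s_j)$.
- Suppose $\mu_i$ belongs to $P$. The relevant values now lie in $(s_i,s_j)$. The contribution is $\mu_i(\Phi(s_i-s_j)-1)$ if $s_i\le s_j$, and zero otherwise.

It remains to count walk $S_j$ itself. If $P$ is a leg, the matched node lies on the initial segment of length $\sum_{i\in P:\,s_i\le s_j}\mu_i$. This restores exactly the terms subtracted in the second case. So on a spider,

$$OPT\le\sum_{i,j}\mu_i\Phi(s_i-s_j). \tag{9}$$

For a general part, walk $S_j$ has length at most $2e^{2a}\sum_{i\in P}\min(\mu_i,\mu_j)$. Summing over $j\in P$ gives $4e^{2a}A_P\le97A_P$, where $A_P$ is the value of $A$ for $P$ alone. With $N$ identical parts, $A=N^2A_P$. So (9) holds after adding $97A/N$ to its right side.

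We finish by showing that the double sum in (9) is at most $\sigma A$. With $g(t)=e^t\Phi(t)$ and $g_0(t)=\frac12e^{-|t|}$, the two quantities are

$$\sum_{i,j}e^{s_i}e^{s_j}g(s_i-s_j)\qquad\text{and}\qquad A=\sum_{i,j}e^{s_i}e^{s_j}g_0(s_i-s_j).$$

The Fourier transform of $g_0$ is $1/(1+\omega^2)$. Writing $\zeta=1+\mathrm i\omega$, the transform of $g$ is

$$\hat g(\omega)=\int\Phi(t)e^{\zeta t}\,dt=\frac2a\cdot\frac{E[e^{\zeta aU}]}{\zeta^2},$$

and hence

$$|\hat g(\omega)|\le\frac{2(e^a-1)}{a^2(1+\omega^2)}=\frac\sigma{1+\omega^2}.$$

Both functions are continuous and integrable, and so are their transforms. By Fourier inversion, each double sum is the integral of the corresponding transform against the nonnegative function $\frac1{2\pi}\big|\sum_je^{\zeta s_j}\big|^2$. The required inequality follows. ∎

Combining Theorem 4.2, Lemma 5.1, and Theorem 5.2 gives the exact constants.

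**COROLLARY 5.3.** *Over spiders, the supremum of $OPT/MST$ is $\sigma$, and the supremum of $OPT/PD$ is $2\sigma$.*

## 6. The linear programming relaxations.

For integer distances and a sufficiently long time horizon, the time-indexed cut relaxation, called (LP1) in [4], is

$$\begin{aligned}
\min\ &\sum_{v,t}t\,x_{v,t}\\
\text{s.t. }&\sum_tx_{v,t}\ge1&&\forall v\ne r,\\
&\sum_ec_ez_{e,t}\le t&&\forall t,\\
&\sum_{e\in\delta(S)}z_{e,t}\ge\sum_{t'\le t}x_{v,t'}&&\forall t,\ v\in S\subseteq V\setminus\{r\},
\end{aligned} \tag{10}$$

with $x,z\ge0$ and $x_{v,t}=0$ for $t<c_{rv}$. The bidirected relaxation [11] has a variable for each arc in place of each edge. It counts only arcs entering $S$, and it requires in-degree at least out-degree at every nonroot node.

The subtour relaxation of the TSP asks for a cheapest nonnegative edge vector with degree 2 at every node and value at least 2 on every cut. Let $\alpha$ be its integrality ratio over rational metrics. It is well known that $\alpha\ge4/3$ (see, e.g., [13]).

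Fix a rational metric $\Gamma$ on a root and $M$ other points, scaled so that its shortest TSP tour has length 1. Let $\xi$ be an optimal subtour solution, and let $h$ be its cost. Fix a rational $\epsilon\in(0,1/M)$ and an integer $J$, and put $D_i=(1+\epsilon)^i$.

We build a leg $G$ in layers. First join $r$ by an edge of length $1/2$ to a node of weight 1, which forms level 0. For $i=1,\dots,J$, attach to each node of level $i-1$ a copy of the complete graph $\Gamma$, rooted at that node and scaled by

$$\frac{D_i-D_{i-1}}{M^{i-1}} .$$

These copies form layer $i$. Their $M^i$ new nodes form level $i$ and share the weight $1/D_{i-1}-1/D_i$ equally.

The ray starts from level 0 and repeatedly moves to a uniformly random new node of the attached copy. Its node $v_i$ is uniform on level $i$, so property 1 of Lemma 4.1 holds.

**LEMMA 6.1.** *Property 2 of Lemma 4.1 holds with $\theta=1-M\epsilon$.*

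*Proof.* Let $Q$ be a closed walk that leaves $r$. Let $f_i$ be the fraction of level $i$ that it visits, so $f_0=1$, and put $f_{J+1}=0$. Let $g_i$ be the fraction of copies in layer $i$ all of whose points it visits.

The copies meet only at cut vertices, so the edges of $Q$ inside a copy form a closed walk there. In a fully visited copy, this walk is at least as long as the shortest tour. Therefore

$$|Q|\ge1+\sum_{i=1}^J(D_i-D_{i-1})g_i .$$

A copy contributes no visited nodes to level $i$ unless its root is visited. It contributes at most $M-1$ unless it is fully visited. Hence $Mf_i\le(M-1)f_{i-1}+g_i$, or

$$g_i\ge f_i-(M-1)(f_{i-1}-f_i).$$

The deepest visited node of the ray lies at level $i$ with probability $f_i-f_{i+1}$. Thus $E[D(Q)]$ is at most

$$\bar D=\sum_{i=0}^JD_i(f_i-f_{i+1})=1+\sum_{i=1}^J(D_i-D_{i-1})f_i .$$

Using $D_i-D_{i-1}=\epsilon D_{i-1}$, we conclude that

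$$|Q|\ge\bar D-(M-1)\epsilon\sum_{i=1}^JD_{i-1}(f_{i-1}-f_i)\ge(1-M\epsilon)\bar D .\qquad∎$$

**THEOREM 6.2.** *In general metrics, the bound $LP$ and the relaxation (10) each have gap at least $\alpha\sigma\ge4\sigma/3$. The bidirected relaxation has gap at least $\alpha\sigma/2\ge2\sigma/3$.*

*Proof.* Consider $NG$. Define an edge vector $\xi^i$ by putting the value 2 on each of the $N$ root edges and putting $\xi$ on every copy of $\Gamma$ in layers $1,\dots,i$. Its cost is

$$C_i=N\big(1+h(D_i-1)\big).$$

Suppose that $S\subseteq V\setminus\{r\}$ contains a node of level at most $i$. Then $S$ splits a root edge or one of these copies, so $\xi^i(\delta(S))\ge2$.

To remove the weights, scale them to integers and replace each node by that many nodes at distance zero, as in [2, section 8]. Extend each $\xi^i$ over the zero-length edges at no cost. Scale the distances so that they and all the numbers $C_i/2$ are integers. These changes affect no ratio, and we continue in the original units.

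We now give feasible solutions to the three relaxations.

- In (1), suppose that the $k$th node in order of level lies at level $i$. Take $x=\xi^i/2$, and put $z_X=1$ for the set $X$ of nodes beyond level $i$, if there are any. This gives $LP_k\le C_i/2$.
- In (10), serve the nodes of level $i$ at time $C_i/2$. At time $t$, use $\xi^i/2$ for the largest $i$ with $C_i/2\le t$, or zero if there is none. The vector $\xi^i/2$ carries a unit flow from $r$ to any node $v$ of level $i$, so $c_{rv}\le C_i/2$.
- In the bidirected relaxation, put $\xi^i/2$ on both orientations of each edge, and serve level $i$ at time $C_i$.

The first two bounds are thus at most

$$\frac12\Big(NC_0+N\sum_{i=1}^J\Big(\frac1{D_{i-1}}-\frac1{D_i}\Big)C_i\Big)\le\frac{N^2}2(2+h\epsilon J),$$

and the third is at most twice this quantity. For large $N$, Lemmas 4.1 and 6.1 give

$$OPT\ge(1-M\epsilon)N^2\Big(\frac\sigma2J\ln(1+\epsilon)-4\Big).$$

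Letting $J\to\infty$ and then $\epsilon\to0$ shows that the first two gaps are at least $\sigma/h$ and the third is at least $\sigma/(2h)$. Finally, $\Gamma$ can be chosen with $1/h$ arbitrarily close to $\alpha$. ∎

Since $4\sigma/3>4.11$, the conjecture of [4] is false for (LP1).

## 7. A tight example for tree concatenation.

The ALW and GK algorithms select a sequence of trees of increasing size. For each tree they take an Eulerian tour of the doubled edges, retain the first visits to previously unvisited nodes, and traverse these nodes in one of the two directions. We call this a *round*. An Eulerian tour of a doubled tree is a depth-first search, so a round follows a preorder or its reverse. Our example must work for every preorder.

Fix $\epsilon\in(0,1)$ and $m\ge1/\epsilon$. Let $K>4m^2$ and $N=K^2$. Take $N$ legs as in section 3, numbered $0,\dots,N-1$. Attach leg $p$ to a new node, *hub* $p$, of radius $(p+1)/N^3$. Join the root and the hubs in a path, in numerical order. Each edge again has length equal to the sum of the radii of its end points. Call this tree $R$.

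Give leg $p$ the *position*

$$\pi(p)=K(p\bmod K)+\lfloor p/K\rfloor .$$

This is a permutation of $0,\dots,N-1$. For every $j$ and every two legs in consecutive positions, join their level $j$ nodes by a *rung* of length $(2+\epsilon)t_j$. We use the shortest path metric of the resulting graph.

Every path other than a single edge of $R$ is strictly longer than the sum of the radii of its ends. So both parts of Lemma 3.1 apply. We retain the numbers $x_j$ from section 3.

**LEMMA 7.1.** *This instance has $OPT\le(1+\epsilon/2)N^2H_m+5n$ and $PD\le N^2H_m/2+n$.*

*Proof.* Visit the hubs first, and go to the level $m$ node in position 0. This takes time at most 3. Sweep level $m$ along the rungs, step to level $m-1$, sweep back, and continue in this way. The steps between levels have total length at most 2. A node at level $j$ is therefore reached by time $5+(2+\epsilon)N\sum_{i\ge j}t_i$, and (5) gives the first bound.

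The radii of the hubs sum to at most 1. The second bound now follows as in Lemma 3.2. ∎

Let $R_j$ be the subtree of $R$ consisting of the root, the hubs, and levels $m,\dots,j$. Call a rooted subtree of $R$ *layered* if it is contained in $R_m$ or equals some $R_j$.

**LEMMA 7.2.** *Any concatenation of layered trees of increasing size, ending with $R$, has total latency at least*

$$N(N-4K-3)\Big((1-\epsilon)^2\gamma\ln(\epsilon m)-\frac2\epsilon\Big),$$

*whichever Eulerian tours and directions are used.*

*Proof.* First consider legs $p,q$ with $0<|p-q|<K$. Their residues modulo $K$ differ, and $\lfloor p/K\rfloor$ and $\lfloor q/K\rfloor$ differ by at most 1. Hence $|\pi(p)-\pi(q)|\ge K-1$.

We claim that their nodes at any level $u$ are at distance at least $2x_u$. A path between them that touches a hub must cross all the intervening levels twice, at cost at least $2x_u$. Any other path uses at least $K-1$ rungs, at cost at least $(K-1)/m^2\ge4>2x_u$.

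Now consider a round for $R_u$ with $u<m$. The new nodes of each leg are visited consecutively, and they include its *tip* at level $u$. In a preorder of $R_u$, the leg numbers first increase and then decrease, and the same is true of the reverse order. Their total variation is less than $2N$. So fewer than $2K$ consecutive pairs of legs differ by $K$ or more. For every other consecutive pair, traveling from one tip to the next takes time at least $2x_u$.

The new nodes of the $b$th leg thus wait at least $2x_u(b-2-2K)$ within this round. Put $N'=N-4K-3$. The average of these bounds over $b$ is $N'x_u$. The entire round takes time at least $2x_u(N-1-2K)\ge2N'x_u$.

Let the selected trees beyond $R_m$ be $R_{u_1},\dots,R_{u_\ell}$, where $m=u_0>u_1>\dots>u_\ell=1$. We count only nodes at levels less than $m$. In each leg, round $i$ visits $u_{i-1}-u_i$ of these nodes and delays the remaining $u_i-1$. The total latency is therefore at least

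$$NN'\sum_{i=1}^\ell x_{u_i}(u_{i-1}+u_i-2). \tag{11}$$

Keep only the terms with $u_i\le\epsilon m$, and put $\rho_i=u_{i-1}/u_i$. By (4), each such term is at least $(1-\epsilon)(1+\rho_i-2/u_i)$. The minimum of $(1+\rho)/\ln\rho$ over $\rho>1$ is $\gamma$. So a term with $u_i\ge1/\epsilon$ is at least $(1-\epsilon)^2\gamma\ln\rho_i$. There are at most $1/\epsilon$ other terms, and each is at least $(1-\epsilon)^2\gamma\ln\rho_i-2$. Over the retained terms, $\sum_i\ln\rho_i\ge\ln(\epsilon m)$. Substituting in (11) proves the lemma. ∎

At a critical value of $\lambda$, the ALW algorithm breaks ties so as to obtain the trees of the adjacent intervals [2, section 5]. We adopt this convention.

**THEOREM 7.3.** *For every $\epsilon'>0$ there is an instance with unit weights on which the following hold for all choices of Eulerian tours and directions.*

1. *Each algorithm of [2, sections 5–7] returns a tour of latency at least $(\gamma-\epsilon')OPT$ and at least $(2\gamma-\epsilon')PD$.*
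2. *The GK shortest path algorithm, run with optimal $k$-MSTs, returns a tour of latency at least $(\gamma-\epsilon')OPT$.*

*Proof.* The preprocessing in [2] removes only nodes within distance $c_{\max}/(4n^3)$ of the root, where $c_{\max}$ is the largest distance from the root. Here $c_{\max}\le2$ and $c_{\min}=N^{-3}$, so nothing is removed. By Lemma 3.1, all the PCST trees are layered.

For the GK algorithm, note that the unique nearest neighbor of each $v\ne r$ is its parent in $R$. Let $\ell_v$ be the distance to this parent. Any rooted tree costs at least the sum of $\ell_v$ over its nonroot nodes, with equality only for subtrees of $R$. The values $\ell_v$ increase along the hubs and then from each level to the next. They are constant on each level $j<m$.

An optimal $k$-MST is therefore a subtree of $R$ that takes $k-1$ smallest values $\ell_v$. Beyond $R_m$, the slope of $k\mapsto OPT_k$ changes only at the sizes of the trees $R_j$. By [2, Theorem 4.6], the GK shortest path uses only $k=1$, $k=n$, and sizes at which this slope changes. So the GK algorithm also selects only layered trees.

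Now apply Lemmas 7.1 and 7.2, taking $\epsilon$ small, then $m$ large, and then $K$ large. ∎

Together with the upper bounds of [2] and [7], this shows that two ratios are exact. The algorithm of [2, section 5] has worst-case ratio $2\gamma$ against $PD$. The GK algorithm with optimal $k$-MSTs has worst-case ratio $\gamma$ against $OPT$.

## 8. Concluding remarks.

The two losses in the ALW analysis do occur on a single instance, and most of their product is forced by the lower bound. The best possible guarantee against $PD$ lies between 6.17 and 7.19. Our examples approach their limiting ratios slowly, since the main terms grow only logarithmically with the number of nodes. This is consistent with the ratios of at most 3.66 reported in the experiments of [2].

We do not know whether the gaps of $MST$ and $PD$ equal $\sigma$ and $2\sigma$ in general metrics, or even on all trees. By Theorem 5.2, an example that exceeds these values by a fixed amount can be neither a spider nor a large number of copies of one instance joined at the root.

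We also leave open where in $[\gamma,2\gamma]$ the true approximation ratio of the ALW algorithm lies. Theorem 7.3 shows that a proof of any value below $2\gamma$ must compare the tour with something stronger than the algorithm's own lower bound.
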